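\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MS}{\mathcal S}
\newcommand{\MA}{\mathcal A}
\newcommand{\MO}{\mathcal O}
\newcommand{\MZ}{\mathcal Z}
\newcommand{\MT}{\mathcal T}
\newcommand{\BO}{\mathbb O}
\newcommand{\BT}{\mathbb T}
\newcommand{\BP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\One}{\mathbbm 1}
\newcommand{\bone}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\ul}{\underline}
\newcommand{\nrm}{\mathfrak n}
\newcommand{\pist}{\pi^\star}
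\newcommand{\search}{\texttt{Search}}
\newcommand{\mainalg}{\texttt{WindowCover}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Learning in Observable POMDPs,\\ One Window at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi proved that a near-optimal policy for an observable Partially Observable Markov Decision Process (POMDP) can be learned in quasipolynomial time, with no oracles. We give a short, self-contained proof of their theorem. For each short window of actions and observations, our algorithm learns one policy that tries to produce that window, and it uses this policy alone to decide what to do when the window occurs. It makes a single pass over the horizon and needs no estimated model, barycentric spanner or auxiliary POMDP. We also prove the underlying belief contraction theorem by a half-page convexity argument. This gives a better rate, and improves the running time to $(OA)^{C\log(HS/\alpha)/\gamma^2}$.
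\end{abstract}

\section{Introduction}

In a Partially Observable Markov Decision Process (POMDP), an agent steers a hidden state that it sees only through a noisy channel. The general model is intractable in two ways. Computing an optimal policy is hard even when the parameters are given \cite{PT87}, and finding a good policy by interaction can take exponentially many episodes \cite{KAL16,JKKL20}. When observations are informative about the state, polynomially many episodes suffice \cite{JKKL20,LCSJ22}, but those algorithms rely on intractable optimization oracles.

Golowich, Moitra and Rohatgi \cite{GMR22b} gave a quasipolynomial-time algorithm with no such oracle, under the following condition. Here $\BO_h$ is the matrix whose column $s$ is the law of the observation emitted by state $s$ at step $h$.

\begin{assumption}[\cite{EKM07,GMR22a}]\label{asm:obs}
A POMDP is \emph{$\gamma$-observable} if $\|\BO_h b-\BO_h b'\|_1\ge\gamma\|b-b'\|_1$ for all steps $h$ and all distributions $b,b'$ on states.
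\end{assumption}

Their starting point is \emph{belief contraction} \cite{GMR22a}: the last $L$ actions and observations, which we call the \emph{window}, determine the posterior of the hidden state up to an average error $\ep$ that is exponentially small in $L$. It is tempting to treat windows as states and run a tabular algorithm. However, with $A$ actions and $O$ observations there are $(OA)^L$ windows, which can be far more than $1/\ep$. Any analysis that multiplies $\ep$ by the number of windows therefore says nothing.

For this reason \cite{GMR22b} explores the hidden states instead. It repeatedly estimates a model, computes barycentric spanners of the model's observation distributions, and shows that every unsuccessful round discovers a new hidden state. The argument passes through two families of intermediate models and takes about twenty lemmas, on top of belief contraction. We are led to ask: \emph{can one explore the windows directly, without paying for their number?}

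\paragraph{Overview of results.}
We show that one can, and obtain a short proof of the main theorem of \cite{GMR22b} with a smaller exponent (Theorem~\ref{thm:main}). The algorithm, \mainalg, follows a known template: it builds a policy cover layer by layer, using policy search by dynamic programming \cite{BKSN03,MHKL20}. It learns a policy $\pi^z$ for each window $z$, and it \emph{never mixes these policies}. Every decision at $z$ is based on episodes that begin with $\pi^z$. Errors can then be charged to individual windows, and belief contraction bounds exactly the sum of these charges.

The second ingredient is a new proof of belief contraction (Theorem~\ref{thm:contraction}). Convexity reduces it to the case of two priors with disjoint supports, where observability gives a contraction factor of $\sqrt{1-\gamma^2}$ directly. The only outside result used anywhere in our proof is Hoeffding's inequality. Section~\ref{sec:related} identifies the ideas taken from earlier work.

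\section{Preliminaries}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm; note that it is linear on nonnegative vectors. Inequalities between vectors are entrywise. We write $e_s$ for a standard basis vector and $\bone$ for the all-ones vector. For $v\ge0$ we put $\nrm(v)=v/\|v\|$, with $\nrm(0)=0$.

\subsection{Background on POMDPs}

We use the model of \cite{GMR22b}. A POMDP has horizon $H$ and finite sets $\MS,\MA,\MO$ of states, actions and observations, of sizes $S,A,O$. An episode starts from a hidden state $s_1\sim b_1$. At each step $h<H$ the agent picks $a_h$, and the state moves to $s_{h+1}\sim\BT_h(\cdot|s_h,a_h)$. The agent then sees $o_{h+1}\sim\BO_{h+1}(\cdot|s_{h+1})$ and the reward $R_{h+1}(o_{h+1})\in[0,1]$. Let $\BT_h(a)$ be the matrix whose column $s$ is $\BT_h(\cdot|s,a)$, and let $D_h(o)$ be the diagonal matrix with entries $\BO_h(o|s)$. We assume $H,S,A\ge2$, since otherwise every policy is optimal. This forces $\gamma\le1$.

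\subsection{Policies, values}

The \emph{history} at step $h$ is $(a_{1:h-1},o_{2:h})$. A policy maps histories to actions, and $\BP^\pi,\E^\pi$ refer to an episode played with the policy $\pi$. Its value is $V(\pi)=\E^\pi\sum_{h=2}^HR_h(o_h)$. A randomized policy is a mixture of deterministic ones, so some deterministic policy $\pist$ is optimal among all policies; we fix it. A policy $\pi$ is \emph{$\alpha$-suboptimal} if $V(\pi)\ge V(\pist)-\alpha$. All policies below are deterministic. We write $\pi\circ_t\pi'$ for the policy that uses $\pi$ at steps before $t$ and $\pi'$ from step $t$ on.

The learner knows $H,S,\MA,\MO,\gamma$. Its only other access to the POMDP is to play episodes and record their actions, observations and rewards.

\subsection{Segments, trees and windows}

A \emph{segment} from step $t$ to step $h\ge t$ is a sequence $z=(a_t,o_{t+1},\dots,a_{h-1},o_h)$, where we regard $t$ and $h$ as part of the data of $z$. Its matrix is
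\[
M_z=D_h(o_h)\BT_{h-1}(a_{h-1})\cdots D_{t+1}(o_{t+1})\BT_t(a_t),
\]
which is the identity if $t=h$. If we start from $s_t=s$ and play the actions of $z$, then $(M_ze_s)(s')$ is the probability of seeing the observations of $z$ and ending at $s_h=s'$.

A \emph{tree} of depth $0$ consists of an empty segment. A tree of depth $n\ge1$ starting at step $t$ is a set of segments $\{(a,o,z):o\in\MO,\ z\in\MT_o\}$, where $a$ is a single action and each $\MT_o$ is a tree of depth $n-1$ starting at step $t+1$. For any policy $\pi$ and history $\tau$ at step $t$, the continuations of $\tau$ to step $h$ whose actions agree with $\pi$ form a tree $\MT_\tau$. By the Markov property of the hidden state,
\begin{equation}\label{eq:markov}
\BP^\pi(\tau\text{ is continued by }z,\ s_h=s'\mid\tau,\ s_t=s)=(M_ze_s)(s')\qquad\text{for }z\in\MT_\tau .
\end{equation}
A tree $\MT$ of depth $n$ has $O^n$ elements, and $\sum_{z\in\MT}\|M_ze_s\|=1$ for every $s$.

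Fix a length $L\ge1$ and put $\ul h=\max\{1,h-L\}$. The \emph{windows} at step $h$ are the segments from $\ul h$ to $h$. They form a set $\MZ_h$, and $z_h\in\MZ_h$ denotes the one that occurs in an episode. A \emph{window policy} chooses $a_h=\pi_h(z_h)$ and is stored as a table. The \emph{weight} of a window is $w(z)=\|M_z\bone\|+O^{-L}$. For every distribution $d$ on states and every tree $\MT\subset\MZ_h$,
\begin{equation}\label{eq:weight}
\|M_zd\|\le w(z),\qquad\qquad\sum_{z\in\MT}w(z)\le S+1\le2S .
\end{equation}

\subsection{Belief contraction}

We prove the following in Section~\ref{sec:contraction}.

\begin{theorem}[Belief contraction]\label{thm:contraction}
In a $\gamma$-observable POMDP, for every tree $\MT$ of depth $n$ and all vectors $0\le u\le v$ in $\mathbb R^\MS$,
\[
\sum_{z\in\MT}\Big\|M_zu-\|M_zu\|\,\nrm(M_zv)\Big\|\le(1-\gamma^2)^{n/2}\sqrt{\|u\|\,\|v-u\|}.
\]
\end{theorem}

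If $u$ is a distribution and $v=\bone$, the left side is the expected distance between the posteriors computed from the true prior $u$ and from the uniform prior.

\section{Main result: learning observable POMDPs by exploring windows}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds. Let $\alpha\in(0,1]$ and $\beta\in(0,1/2]$. In any $\gamma$-observable POMDP, \mainalg\ (Algorithm~\ref{alg:main}), with the parameters of Section~\ref{sec:params}, returns an $\alpha$-suboptimal policy with probability at least $1-\beta$. Its running time and number of episodes are at most
\[
(OA)^{C\log(HS/\alpha)/\gamma^2}\log(1/\beta).
\]
\end{theorem}

Theorem 3.1 of \cite{GMR22b} has the exponent $C\min\{\Lambda/\gamma^4,\Lambda^2/\gamma^2\}$, where $\Lambda=\log(HSO/(\alpha\gamma))$. Since $\gamma\le1$ and $\Lambda\ge\log(HS/\alpha)\ge\log2$, Theorem~\ref{thm:main} implies that bound.

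\section{Algorithm description}

\subsection{Policy search with one roll-in per window}

The subroutine \search\ (Algorithm~\ref{alg:search}) takes a step $t$, a window policy $\pi$, and a \emph{payoff} $F\in[0,1]$ that can be read off from an episode. It keeps $\pi$ unchanged from step $t$ on, and fills in the earlier steps backwards so as to make $F$ large. To choose the action at a window $z$, it rolls in with a stored policy $\pi^z$, tries each action, and rolls out with the part of $\pi$ that is already fixed.

\begin{algorithm}[ht]
\caption{\search$(t,\pi,F)$}\label{alg:search}
\begin{algorithmic}[1]
\For{$g=t-1,t-2,\dots,1$}
  \For{each $z\in\MZ_g$}
    \For{each $a\in\MA$}
      \State Play $N$ fresh episodes, using $\pi^z$ before step $g$, action $a$ at step $g$, and $\pi$ afterwards.
      \State Let $\widehat J(z,a)$ be the average of $\One[z_g=z]\cdot F$ over all $N$ episodes.
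    \EndFor
    \State Set $\pi_g(z)\gets\argmax_a\widehat J(z,a)$.
  \EndFor
\EndFor
\State\Return $\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{The full algorithm}

\mainalg\ obtains the policies $\pi^z$ from \search\ itself, in order of increasing step. The payoff is the indicator that the desired window occurs. One last call then optimizes the true reward.

\begin{algorithm}[ht]
\caption{\mainalg$(L,N)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$h=1,\dots,H-1$}
  \For{each $y\in\MZ_h$}
    \State Let $\pi$ be any window policy that plays the actions of $y$ at steps $\ul h,\dots,h-1$, whatever it observes.
    \State Store $\pi^y\gets\search(\ul h,\pi,\One[z_h=y])$.\label{line:cover}
  \EndFor
\EndFor
\State\Return $\search\big(H,\pi,\frac1H\sum_{h=2}^HR_h(o_h)\big)$, where $\pi$ is any window policy.\label{line:final}
\end{algorithmic}
\end{algorithm}

\section{Proof outline}

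Call a window $z$ \emph{good} if $\pi^z$ produces it with probability at least $\phi\,w(z)$, and \emph{bad} otherwise. Here $\phi$ is inverse polynomial. Since the threshold scales with the weight, a good window may still be very unlikely. The analysis has two steps.

\medskip\noindent\textbf{(A)} \emph{\search\ competes with $\pist$, if $\pist$ forfeits its payoff on meeting a bad window.} By belief contraction, each $M_z$ is within some $\err(z)$ of having rank one, and these errors sum to at most $\ep$ over any tree. A decision made under $\pi^z$ at a good window therefore transfers to $\pist$ at a cost of order $\err(z)/\phi$. Summing over windows gives a cost of order $\ep/\phi$ per step.

\medskip\noindent\textbf{(B)} \emph{$\pist$ rarely meets a bad window.} If $z$ is bad, then \search\ failed to produce it. By (A), the forfeiting version of $\pist$ also produces $z$ with probability at most $2\phi\,w(z)$. The weights sum to at most $2S$ over any tree, which lets us bound the total.

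\medskip
Step (A) assumes nothing about the quality of the earlier policies $\pi^z$, because goodness is defined by what they achieved. Hence errors do not compound from one layer to the next.

\subsection{Organization of the proof}

Section~\ref{sec:params} fixes the parameters. Section~\ref{sec:contraction} proves belief contraction and the rank-one approximation (Lemma~\ref{lem:rankone}). Section~\ref{sec:analysis} proves (A) as Lemma~\ref{lem:search} and (B) as Lemma~\ref{lem:rare}, and then deduces Theorem~\ref{thm:main}.

\section{Definitions of hyperparameters}\label{sec:params}

The algorithm uses only $L$ and $N$.
\begin{itemize}
\item $\phi=\alpha/(5H^2S^2)$ is the threshold for good windows.
\item $\ep=\phi^2/(4H)$ is the contraction error.
\item $L=\lceil2\gamma^{-2}\log(S^2/\ep)\rceil$ is the window length, and $Z=(OA)^L$ bounds $|\MZ_h|$.
\item $\xi=\ep\,O^{-2L}$ is the sampling error.
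\item $K=H^2Z^2A$ bounds the number of averages $\widehat J(z,a)$ computed in all calls to \search.
\item $N=\lceil\xi^{-2}\log(2K/\beta)\rceil$ is the number of episodes per average.
\end{itemize}

\section{Belief contraction via convexity}\label{sec:contraction}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Put $\rho=\sqrt{1-\gamma^2}$. We induct on $n$, for all starting steps at once. Let $n=0$, and assume $v\ne0$, as otherwise both sides vanish. With $k=\|u\|$ and $\ell=\|v-u\|$, the left side is
\[
\Big\|u-\frac{k}{k+\ell}\,v\Big\|=\frac{\|\ell u-k(v-u)\|}{k+\ell}\le\frac{2k\ell}{k+\ell}\le\sqrt{k\ell}.
\]

Now let $n\ge1$. Suppose $\MT$ starts at step $t$ with action $a$ and has subtrees $\MT_o$. Write $v'=\BT_t(a)v$ and $D_o=D_{t+1}(o)$. For $x$ in the box $\{0\le x\le v'\}$, define
\[
\Phi(x)=\sum_{o\in\MO}\sum_{z\in\MT_o}\Big\|M_zD_ox-\|M_zD_ox\|\,\nrm(M_zD_ov')\Big\|.
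\]
We must bound $\Phi(\BT_t(a)u)$. The matrix $\BT_t(a)$ preserves nonnegativity and the norms of $u$ and $v-u$, so it suffices to show that
\begin{equation}\label{eq:box}
\Phi(x)\le\rho^n\sqrt{\|x\|\,\|v'-x\|}\qquad\text{for all }0\le x\le v'.
\end{equation}
On the box, $\Phi$ is a sum of norms of linear functions of $x$, so it is convex. The right side is a multiple of the geometric mean of two nonnegative affine functions, so it is concave. It is thus enough to check \eqref{eq:box} at the vertices of the box. At a vertex, $x$ and $y=v'-x$ have \emph{disjoint supports}.

The inductive hypothesis, applied to each $\MT_o$ with $0\le D_ox\le D_ov'$, gives
\[
\Phi(x)\le\rho^{n-1}\sum_o\sqrt{\|D_ox\|\,\|D_oy\|}.
\]
If $x=0$ or $y=0$, this is zero. Otherwise it equals $\rho^{n-1}\sqrt{\|x\|\,\|y\|}\cdot\kappa$, where
\[
\kappa=\sum_o\sqrt{p(o)q(o)},\qquad p=\BO_{t+1}\nrm(x),\qquad q=\BO_{t+1}\nrm(y).
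\]
Disjointness means that $\|\nrm(x)-\nrm(y)\|=2$. By observability and then Cauchy--Schwarz,
\[
4\gamma^2\le\|p-q\|^2\le\sum_o\big(\sqrt{p(o)}-\sqrt{q(o)}\big)^2\cdot\sum_o\big(\sqrt{p(o)}+\sqrt{q(o)}\big)^2=(2-2\kappa)(2+2\kappa).
\]
Hence $\kappa\le\rho$, which proves \eqref{eq:box}.
\end{proof}

The rest of the proof uses observability only through the next lemma. A \emph{prior for step $h$} means any distribution on $\MS$ if $h>L$, and means $b_1$ if $h\le L$. Under any policy, the law of $s_{\ul h}$ is a prior for step $h$, with or without conditioning on the history at step $\ul h$.

\begin{lemma}[Windows have nearly rank one]\label{lem:rankone}
For each $h$ there are vectors $b_z$ and numbers $\err(z)\ge0$, indexed by $z\in\MZ_h$, such that for every prior $d$ for step $h$ and every tree $\MT\subset\MZ_h$,
\[
\Big\|M_zd-\|M_zd\|\,b_z\Big\|\le\err(z),\qquad\qquad\sum_{z\in\MT}\err(z)\le\ep .
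\]
\end{lemma}

\begin{proof}
If $h\le L$, take $b_z=\nrm(M_zb_1)$ and $\err(z)=0$. Otherwise take
\[
b_z=\nrm(M_z\bone),\qquad\err(z)=\sum_{s\in\MS}\Big\|M_ze_s-\|M_ze_s\|\,b_z\Big\|.
\]
The first claim follows by writing $d=\sum_sd(s)e_s$ and using the triangle inequality. For the second, apply Theorem~\ref{thm:contraction} with $u=e_s$ and $v=\bone$, and sum over $s$. The total is at most $S\sqrt{S-1}\,(1-\gamma^2)^{L/2}\le S^2e^{-\gamma^2L/2}\le\ep$.
\end{proof}

\section{Analysis of \mainalg\ (Algorithm~\ref{alg:main})}\label{sec:analysis}

There are at most $HZ$ calls to \search, and each computes at most $HZA$ averages. Given everything that precedes it, each $\widehat J(z,a)$ is an average of $N$ i.i.d.\ variables in $[0,1]$; let $J(z,a)$ be their mean. By Hoeffding's inequality and a union bound, with probability at least $1-2Ke^{-2N\xi^2}\ge1-\beta$,
\begin{equation}\label{eq:accurate}
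|\widehat J(z,a)-J(z,a)|\le\xi\qquad\text{for every average in every call.}
\end{equation}
We fix a run of the algorithm in which \eqref{eq:accurate} holds. The policies it computed are now fixed, and all probabilities below refer to a fresh episode.

\begin{definition}
For $h<H$ and $z\in\MZ_h$, let $d_z$ be the law of $s_{\ul h}$ under $\pi^z$. Since $\pi^z$ plays the actions of $z$ from step $\ul h$ on, it produces $z$ with probability
\[
p(z):=\BP^{\pi^z}(z_h=z)=\|M_zd_z\|.
\]
The window $z$ is \emph{good} if $p(z)\ge\phi\,w(z)$, and \emph{bad} otherwise. Let $G_h$ be the event that $z_1,\dots,z_h$ are all good, and let $G_0$ be the sure event. The history at step $h$ determines whether $G_h$ holds.
\end{definition}

The \emph{scale} of a call to \search\ is $B=w(y)$ for the call that computes $\pi^y$ in line~\ref{line:cover}, and $B=1$ for the call in line~\ref{line:final}. In both cases $B\ge O^{-L}$. The next lemma is step (A) of the outline. Its error is proportional to the scale, so it is informative even when the target window is very unlikely.

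\begin{lemma}\label{lem:search}
Let $\pi$ be the output of a call $\search(t,\cdot,F)$ made by Algorithm~\ref{alg:main}, and let $B$ be its scale. Then
\[
\E^\pi[F]\ \ge\ \E^{\pist\circ_t\pi}\big[F\cdot\One[G_{t-1}]\big]-\phi B .
\]
\end{lemma}

\begin{proof}
For $1\le g\le t$ put $W_g=\E^{\pist\circ_g\pi}[F\cdot\One[G_{g-1}]]$. The claim is that $W_t-W_1\le\phi B$. We fix $g<t$ and show that $W_{g+1}-W_g\le\phi B/H$.

\emph{Advantages.} Both kinds of payoff have the form $F=\sum_hr_h(z_h)$ with $r_h\ge0$. Let $Q(z,s,a)$ be the expectation of $\sum_{h>g}r_h(z_h)$ when we start at step $g$ with window $z$ and hidden state $s$, play $a$, and then follow $\pi$. The earlier history is irrelevant here because $\pi$ is a window policy.

We have $0\le Q\le B$. For the final call this holds because $F\le1$. In the call for $y$, the policy $\pi$ plays the actions of $y$ from step $t>g$ on, so given $s_t$ it produces $y$ with probability $\|M_ye_{s_t}\|\le w(y)$. Consequently
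\[
f_{z,a}(s):=Q(z,s,a)-Q(z,s,\pi_g(z))\in[-B,B].
\]
When \search\ chose $\pi_g(z)$, the later steps of $\pi$ were already final. The terms $r_h(z_h)$ with $h\le g$ do not depend on the action at step $g$, and $\BP^{\pi^z}(z_g=z,\,s_g=\cdot)=M_zd_z$. Since $\pi_g(z)$ maximizes $\widehat J(z,\cdot)$, inequality \eqref{eq:accurate} gives
\begin{equation}\label{eq:greedy}
\langle M_zd_z,f_{z,a}\rangle=J(z,a)-J(z,\pi_g(z))\le2\xi\qquad\text{for all }z\in\MZ_g,\ a\in\MA .
\end{equation}

\emph{Changing the prior.} Let $z\in\MZ_g$ be good, and let $d$ be any prior for step $g$. Put $\lambda=\|M_zd\|/p(z)$, so that $\lambda\le w(z)/p(z)\le1/\phi$ by \eqref{eq:weight}. By Lemma~\ref{lem:rankone}, the vectors $M_zd$ and $\lambda M_zd_z$ lie within $\err(z)$ and $\lambda\err(z)$, respectively, of the same vector $\|M_zd\|\,b_z$. With \eqref{eq:greedy}, this shows that for every action $a$,
\begin{equation}\label{eq:transfer}
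\langle M_zd,f_{z,a}\rangle\le2\lambda\xi+(1+\lambda)B\err(z)\le\frac2\phi\big(\xi+B\err(z)\big).
\end{equation}

\emph{Summing over windows.} Since $F\ge0$, replacing $G_{g-1}$ by $G_g$ in the definition of $W_g$ cannot increase it. The policies $\pist\circ_{g+1}\pi$ and $\pist\circ_g\pi$ differ only at step $g$, and $G_g$ is determined before the action at that step. Therefore
\[
W_{g+1}-W_g\le\E^{\pist}\big[\One[G_g]\,f_{z_g,a_g}(s_g)\big].
\]
Condition on the history $\tau$ at step $\ul g$. Let $d$ be the conditional law of $s_{\ul g}$, and let $\MT_\tau\subset\MZ_g$ be the tree of continuations of $\tau$ under $\pist$. By \eqref{eq:markov}, the conditional expectation is the sum of $\langle M_zd,f_{z,\pist(\tau,z)}\rangle$ over those $z\in\MT_\tau$ for which the history $(\tau,z)$ satisfies $G_g$. Every such $z$ is good. By \eqref{eq:transfer} and Lemma~\ref{lem:rankone}, the sum is at most
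\[
\frac2\phi\sum_{z\in\MT_\tau}\big(\xi+B\err(z)\big)\le\frac2\phi\big(O^L\xi+B\ep\big)\le\frac{4B\ep}{\phi}=\frac{\phi B}{H},
\]
where we used $O^L\xi=\ep\,O^{-L}\le\ep B$. Averaging over $\tau$ finishes the proof.
\end{proof}

Applying Lemma~\ref{lem:search} to the calls that build the cover gives step (B).

\begin{lemma}\label{lem:rare}
$\BP^{\pist}(G_{H-1})\ge1-4HS^2\phi$.
\end{lemma}

\begin{proof}
Fix $h<H$, put $t=\ul h$, and define $q(s)=\BP^{\pist}(G_{t-1},\,s_t=s)$. For $z\in\MZ_h$, Lemma~\ref{lem:search} applied to the call that computed $\pi^z$ reads
\[
p(z)\ge\sum_{s\in\MS}q(s)\,\|M_ze_s\|-\phi\,w(z).
\]
If $z$ is bad, it follows that $q(s)\|M_ze_s\|\le2\phi\,w(z)$ for every $s$. Let $q(s)>0$, and let $\tau$ be any history at step $t$ that can occur together with $s_t=s$ under $\pist$. By \eqref{eq:markov} and \eqref{eq:weight},
\[
\BP^{\pist}(z_h\text{ is bad}\mid\tau,\ s_t=s)=\sum_{\text{bad }z\in\MT_\tau}\|M_ze_s\|\le\frac{2\phi}{q(s)}\sum_{z\in\MT_\tau}w(z)\le\frac{4S\phi}{q(s)} .
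\]
Multiply by $\BP^{\pist}(\tau,\,s_t=s)$ and sum over the histories $\tau$ that satisfy $G_{t-1}$. The multipliers add up to $q(s)$, so
\[
\BP^{\pist}(G_{t-1},\ s_t=s,\ z_h\text{ is bad})\le4S\phi .
\]
This also holds when $q(s)=0$. Summing over $s$ and using $G_{h-1}\subset G_{t-1}$, we see that $z_h$ is the first bad window with probability at most $4S^2\phi$. Now sum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:accurate} holds, which has probability at least $1-\beta$, and let $\pi$ be the output. The final call has $t=H$, $B=1$ and $F=\frac1H\sum_hR_h(o_h)\in[0,1]$. Moreover $\pist\circ_H\pi=\pist$, since no action is taken at step $H$. Lemmas~\ref{lem:search} and~\ref{lem:rare} give
\[
\frac{V(\pi)}H\ge\E^{\pist}\big[F\cdot\One[G_{H-1}]\big]-\phi\ge\frac{V(\pist)}H-4HS^2\phi-\phi .
\]
Hence $V(\pist)-V(\pi)\le5H^2S^2\phi=\alpha$.

It remains to bound the cost. The algorithm plays at most $KN$ episodes and stores at most $HZ$ tables of at most $HZ$ entries each. Each step of an episode takes one window update and one table lookup. We have $Z\ge2^L\ge e^{L/2}\ge1/\ep\ge H$, and also $Z\ge A,O,L$. Thus $K\le Z^5$ and $1/\xi\le Z^3$, so the time and the number of episodes are at most $Z^{C'}\log(1/\beta)$ for an absolute constant $C'$. Finally, $S^2/\ep=100H^5S^6/\alpha^2$, so $L$ is at most a constant times $\log(HS/\alpha)/\gamma^2$.
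\end{proof}

\begin{remark}\label{rem:general}
Lemmas~\ref{lem:search} and~\ref{lem:rare} hold for any POMDP and any $L$ that satisfy the conclusion of Lemma~\ref{lem:rankone}, with the other parameters as in Section~\ref{sec:params}. Every such POMDP can therefore be learned in time $\mathrm{poly}((OA)^L,H,S,1/\alpha)\log(1/\beta)$, whether or not it is observable.
\end{remark}

\section{Additional related work}\label{sec:related}

\paragraph{Learning observable POMDPs.}
The theorem proved here is due to \cite{GMR22b}, apart from the improved exponent; see also \cite{GMR23a}. Theirs is the only earlier proof we know of. Song, Rohatgi, Singh and Bagnell \cite{SRSB25} extend that analysis to any window length at which beliefs contract. They keep observability as a separate hypothesis, which Remark~\ref{rem:general} does not need. Finite-window policies have also been studied in discounted models, for example in \cite{KY20,JK26}.

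\paragraph{Policy search and policy covers.}
\search\ is a tabular form of policy search by dynamic programming \cite{BKSN03}, and the telescoping sum in Lemma~\ref{lem:search} is the performance difference argument of \cite{KL02}. Policy covers were built layer by layer for block MDPs in \cite{DKJ19}, and by policy search with indicator rewards in \cite{MHKL20}. Stopping the comparison policy when it leaves a well-covered set is also a known device. It underlies the truncated POMDPs of \cite{GMR22b}, the truncated policies of \cite{MFR23}, and the analysis in \cite{GMR23b}. What we add is the use of a separate roll-in for each window, with both coverage and search error measured relative to $w(z)$. This is what keeps the number of windows from multiplying the contraction error.

\paragraph{Belief contraction and planning.}
Exponential contraction under Assumption~\ref{asm:obs} was discovered in \cite{GMR22a}. Its two proofs use potentials built from the KL and R\'enyi divergences, and they lead to the two terms in the exponent of \cite{GMR22b}. The idea of contracting a square-root potential comes from there. The quantity $\kappa$ in our proof is the Bhattacharyya coefficient, and its comparison with total variation is Le Cam's classical inequality. We have not seen the reduction to disjoint supports, or the resulting rate, in earlier work on this problem. Dobson, Jog and Shiu \cite{DJS26} recently gave a quasipolynomial \emph{planning} algorithm that avoids belief contraction and works under a weaker assumption; it requires the model to be known.

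\end{document}
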